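# A Universal Error Exponent for WBIC Causal Discovery under Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Ng and Zhang proved that minimizing the Widely Applicable Bayesian Information Criterion (WBIC) over linear Gaussian acyclic directed mixed graphs recovers the generating algebraic equivalence class with probability tending to one. Their theorem needs compact analytic priors and gives no rate. We show that the error probability is $n^{-\kappa_*+o(1)}$, give a formula for $\kappa_*$, and prove that $\kappa_*$ always exceeds an explicit constant $\kappa_0\approx0.128$. This constant does not depend on the graphs, the number of variables or the priors, which may be noncompact, unbounded or improper. It is optimal over this class of priors already on four variables. The marginal likelihood, which the WBIC approximates, admits no such constant. Selection is also almost surely correct for all large $n$, even under non-Gaussian errors with finite fourth moments. Finally, for locally bounded priors on $p$ variables, each excess model dimension raises the real log-canonical threshold by at least $1/(2p-2)$, and this bound is attained for every $p$.

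## 1 INTRODUCTION

Causal discovery with hidden confounders compares models that can be singular. A linear system with correlated errors is described by an acyclic directed mixed graph (ADMG), and the map from its parameters to the covariance matrix may lose rank. Complexity is then measured by the real log-canonical threshold (RLCT) rather than by a parameter count (Watanabe, 2009). The WBIC (Watanabe, 2013) charges this complexity without having to compute it.

Zhou et al. (2026, Theorem 4) turned this into an identification theorem. For almost every generating parameter, the WBIC minimizer lies in the algebraic equivalence class (AEC) of the generating graph with probability tending to one. The key step is that a graph outside the AEC that fits the data has a strictly larger RLCT.

Three questions remain. The theorem does not say how often the selection is wrong. It does not say how large the RLCT gap is, and a small gap suggests slow convergence. It also assumes Gaussian data and compactly supported analytic priors, which excludes the Gaussian and flat priors of the authors' own simulations.

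We address all three. (1) We determine the exact exponent of the error probability and prove a sharp universal lower bound on it (Thm. 6). In particular, the error probability is always $o(n^{-1/8})$, however small the gap. (2) The same theorem covers a much wider class of priors and temperatures, and it gives almost sure consistency without Gaussianity. (3) We prove a sharp lower bound on the RLCT gap (Thm. 8). The appendix contains the related work and all proofs.

### 1.1 Preliminaries

Let $\mathbb G$ be a finite family of ADMGs on $p\ge2$ vertices, with bows allowed. A graph $\mathcal G$ has parameters $\theta=(\Lambda,\Omega)\in\mathbb R^k$. The entry $\Lambda_{ji}$ is free when $i\to j$, and the symmetric matrix $\Omega=(\omega_{ij})$ is free on the diagonal and on the bidirected edges. All other entries vanish. The covariance map
$$\phi_{\mathcal G}(\theta)=(I-\Lambda)^{-1}\Omega(I-\Lambda)^{-\top}$$
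is polynomial, and the parameter space is $\Theta_{\mathcal G}=\{\Omega\succ0\}=\{\phi_{\mathcal G}\succ0\}$.

Let $V_{\mathcal G}$ be the real Zariski closure of $\phi_{\mathcal G}(\Theta_{\mathcal G})$. It is irreducible, and its dimension is the generic rank of $D\phi_{\mathcal G}$. Following van Ommen and Mooij (2017), put $\mathrm{AEC}(\mathcal G)=\{\mathcal H\in\mathbb G:V_{\mathcal H}=V_{\mathcal G}\}$.

Given observations $X_1,\dots,X_n$, let $S_n=n^{-1}\sum_iX_iX_i^\top$. When $S_n\succ0$, the Gaussian negative log-likelihood is
$$nL_n(\theta)=C_n+nK(S_n\|\phi_{\mathcal G}(\theta)),$$
where $C_n$ is the same for all graphs and
$$K(A\|\Sigma)=\tfrac12\big[\operatorname{tr}(\Sigma^{-1}A)-p-\log\det(\Sigma^{-1}A)\big].$$

For a prior $\Pi_{\mathcal G}$, the score $\mathrm{WBIC}_n(\mathcal G)$ is the mean of $nL_n$ under the probability measure proportional to $e^{-n\beta_nL_n}d\Pi_{\mathcal G}$. We allow any inverse temperatures with
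$$\beta_n\to0,\qquad n\beta_n\to\infty .$$
The standard choice is $\beta_n=1/\log n$. Let $\hat{\mathcal G}_n$ be a measurable minimizer of the score, chosen arbitrarily if some score is undefined.

The target covariance is $S\succ0$. On symmetric matrices we use the Frobenius norm $\|\cdot\|$ and the Fisher inner product $\langle x,x'\rangle=\frac12\operatorname{tr}(S^{-1}xS^{-1}x')$, whose norm is $|\cdot|$. Orthogonality refers to the latter. The standard normal distribution function is $\Phi$.

## 2 SELECTION ERROR IN SINGULAR MODELS

Between regular nested models, each extra parameter raises the RLCT by $1/2$. Between ADMGs the gap can be much smaller.

**Example 1.** Let $\mathcal G$ have the edges
$$1\to2,\quad 2\to3,\quad 2\to4,\qquad 1\leftrightarrow2,\quad1\leftrightarrow3,\quad1\leftrightarrow4,$$
and obtain $\mathcal G^*$ by deleting $1\to2$. The only constraint of $\mathcal G^*$ is $\psi:=\sigma_{22}\sigma_{34}-\sigma_{23}\sigma_{24}=0$. If $t$ is the coefficient of $1\to2$, then
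$$\psi(\phi_{\mathcal G}(\theta))=-t^2\omega_{13}\omega_{14}.\tag{1}$$
The larger model therefore folds along the smaller one.

Fix a compact full-dimensional box $B\subset\Theta_{\mathcal G^*}$ on which $\omega_{13},\omega_{14}>0$. Give $\mathcal G^*$ the uniform prior on $B$. Give $\mathcal G$ the density proportional to $|t|^{a-1}$ on $[-1,1]\times B$, where $0<a\le1$. The RLCT gap is then $a/4$ (Appendix B). It equals $1/4$ for the uniform prior and tends to zero as the prior shrinks $t$ more strongly. ■

We work with the following class of priors.

**Definition 1** (Admissible prior). A measure $\Pi$ on $\Theta_{\mathcal G}$ is *admissible* if it has a density
$$\mathbf 1_W(\theta)\,b(\theta)\,e^{-U(\theta)}\prod_{j=1}^J|P_j(\theta)|^{a_j}.$$
Here $W\subseteq\Theta_{\mathcal G}$ is semialgebraic with nonempty interior, the $P_j$ are nonzero polynomials, and the $a_j$ are real. The functions $b$ and $U$ are continuous on $\Theta_{\mathcal G}$, and $U$ is semialgebraic. We require two conditions.

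- **(A1)** On the preimage under $\phi_{\mathcal G}$ of any compact set of positive-definite matrices, $b$ lies between positive constants and $U(\theta)\to\infty$ as $\|\theta\|\to\infty$.
- **(A2)** For some $N$, $\int(1+\|\phi_{\mathcal G}\|)^{-N}d\Pi<\infty$.

Every proper prior satisfies (A2). The priors in Theorem 4 of Zhou et al. (2026) have a positive continuous density on a compact semialgebraic set. They are admissible: take $U=\|\theta\|^2$ and extend $b$ by Tietze's theorem.

A Gaussian or Laplace prior on $\Lambda$ with a flat prior on $\Omega$ is also admissible. Indeed, $\|\Omega\|\le\|I-\Lambda\|^2\|\phi_{\mathcal G}\|$ gives (A1), and it shows that $\Pi\{\|\phi_{\mathcal G}\|\le R\}$ grows polynomially in $R$. All priors below are admissible.

Let $\mu_{\mathcal G}$ be the image of $\Pi_{\mathcal G}$ under $\phi_{\mathcal G}$, and let $v_{\mathcal G}(\delta)=\mu_{\mathcal G}\{|\Sigma-S|\le\delta\}$. The RLCT records how fast this mass shrinks. An error rate also depends on its limiting shape.

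**Proposition 2** (Tangent measure). *For every $\mathcal G$ and $S\succ0$, one of the following holds as $\delta\downarrow0$.*

*(a) We have $v_{\mathcal G}(\delta)\sim c\,\delta^{2\lambda_{\mathcal G}}|\log\delta|^{m-1}$ for some $c,\lambda_{\mathcal G}>0$ and an integer $m\ge1$. The image of $\mu_{\mathcal G}/v_{\mathcal G}(\delta)$ under $\Sigma\mapsto(\Sigma-S)/\delta$ converges vaguely to a nonzero Radon measure $\nu_{\mathcal G}$. This measure is homogeneous of degree $2\lambda_{\mathcal G}$, meaning $\nu_{\mathcal G}(tE)=t^{2\lambda_{\mathcal G}}\nu_{\mathcal G}(E)$ for $t>0$. Moreover, some compact $Q\subset\Theta_{\mathcal G}$ satisfies*
$$\Pi_{\mathcal G}\{\theta\in Q:|\phi_{\mathcal G}(\theta)-S|\le\delta\}\asymp v_{\mathcal G}(\delta).$$

*(b) We have $v_{\mathcal G}(\delta)=O(\delta^N)$ for every $N$. For every $\varepsilon>0$, eventually $v_{\mathcal G}(\delta)\le\varepsilon\, v_{\mathcal G}(2\delta)$. In this case we set $\lambda_{\mathcal G}=\infty$.*

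In case (a), $\lambda_{\mathcal G}$ is the RLCT. Case (b) includes graphs that approach $S$ only as their parameters diverge, which cannot happen under a compact prior.

**Proposition 3** (Local limit of the WBIC). *Write $S_n=S+z/\sqrt{n\beta_n}$. Uniformly for bounded $z$,*
$$\beta_n\big(\mathrm{WBIC}_n(\mathcal G)-C_n\big)\longrightarrow\Psi_{\mathcal G}(z):=\frac{\int\frac12|x-z|^2e^{-|x-z|^2/2}\,\nu_{\mathcal G}(dx)}{\int e^{-|x-z|^2/2}\,\nu_{\mathcal G}(dx)}$$
*in case (a). In case (b), the left side tends to $+\infty$ uniformly for bounded $z$.*

This statement is deterministic. Typical samples have $z\to0$, and $\Psi_{\mathcal G}(0)=\lambda_{\mathcal G}$ gives the leading term of Watanabe's expansion. Errors come from the rare samples with $z$ of order one.

### 2.1 From Tangent Measures to Error Exponents

Fix the generating graph $\mathcal G^*\in\mathbb G$, and write $Y=V_{\mathcal G^*}$, $d=\dim Y$ and $S=\phi_{\mathcal G^*}(\theta^*)$.

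**Lemma 4** (Generic splitting). *For $\Pi_{\mathcal G^*}$-almost every $\theta^*$, the point $S$ is a nonsingular point of $Y$, with tangent space $T$, and $\lambda_{\mathcal G^*}<\infty$. Every $\mathcal G$ with $\lambda_{\mathcal G}<\infty$ has*
$$\nu_{\mathcal G}=\mathrm{Leb}_T\otimes\nu^\perp_{\mathcal G}$$
*for a measure $\nu_{\mathcal G}^\perp$ on $T^\perp$, and one of the following holds.*

- *$V_{\mathcal G}=Y$, $\lambda_{\mathcal G}=d/2$, and $\nu_{\mathcal G}^\perp$ is a point mass at $0$.*
- *$V_{\mathcal G}\supsetneq Y$, the gap $\gamma_{\mathcal G}:=\lambda_{\mathcal G}-d/2$ is positive, and $\nu^\perp_{\mathcal G}$ is homogeneous of degree $2\gamma_{\mathcal G}$.*

We call a graph of the second kind a *rival*. Let $y$ be the component of $z$ in $T^\perp$, and let $\mathbb E_y$ average over $x$ with weights proportional to $e^{-|x-y|^2/2}\nu_{\mathcal G}^\perp(dx)$.

The directions in $T$ contribute $d/2$ to $\Psi_{\mathcal G}$. Hence all members of the AEC with finite RLCT have the same limit $d/2+|y|^2/2$. A rival exceeds this value by
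$$\Delta_{\mathcal G}(y)=\mathbb E_y\big[\tfrac12|x|^2-\langle x,y\rangle\big].\tag{2}$$
Define
$$\kappa_{\mathcal G}=\inf\{\tfrac12|y|^2:\Delta_{\mathcal G}(y)\le0\},\qquad\kappa_*=\min_{\text{rivals}}\kappa_{\mathcal G},\qquad\gamma_*=\min_{\text{rivals}}\gamma_{\mathcal G},\tag{3}$$
where an empty minimum is $\infty$.

To bound these exponents, put $I_a(s)=\int_0^\infty r^{a-1}e^{-r^2/2+rs}dr$. Let $z(\gamma)$ and $z_0$ be the unique positive roots of
$$s\,I_{2\gamma+1}(s)=2\gamma\,I_{2\gamma}(s)\qquad\text{and}\qquad s\,\Phi(s)=\Phi'(s),$$
respectively. Set $\kappa(\gamma)=z(\gamma)^2/2$ and $\kappa(\infty)=\infty$, and define
$$\kappa_0=z_0^2/2\approx0.128 .$$
Since $\frac12\Phi(\frac12)<0.346<0.352<\Phi'(\frac12)$, we have $\kappa_0>1/8$.

**Lemma 5** (A half-line is the worst case). *The function $\kappa$ is strictly increasing, and $\kappa(\gamma)\downarrow\kappa_0$ as $\gamma\downarrow0$. Every rival satisfies*
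$$\Delta_{\mathcal G}(y)=\gamma_{\mathcal G}-\tfrac12\mathbb E_y\langle x,y\rangle\qquad\text{and}\qquad\kappa(\gamma_{\mathcal G})\le\kappa_{\mathcal G}<\infty .\tag{4}$$
*If $\nu_{\mathcal G}^\perp$ is carried by a half-line, then $\kappa_{\mathcal G}=\kappa(\gamma_{\mathcal G})$. The infimum in (3) is unchanged if one requires $\Delta_{\mathcal G}(y)<0$.*

Eq. (4) explains why the exponent has a floor. A small gap means a small penalty. It also means that the rival's mass lies mostly near the true model, so the rival gains little by fitting the noise $y$. Both terms are $O(\gamma_{\mathcal G})$, and the point where they balance stays away from zero.

**Theorem 6** (Exact and universal rate of AEC identification). *For $\Pi_{\mathcal G^*}$-almost every $\theta^*$,*
$$\kappa_*\ge\kappa(\gamma_*)>\kappa_0,$$
*and the following statements hold.*

*(i) For each $c<\kappa_*$ and all large $n$, every sample with $\frac12n\beta_n|S_n-S|^2\le c$ gives $\hat{\mathcal G}_n\in\mathrm{AEC}(\mathcal G^*)$.*

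*(ii) If the observations are i.i.d. $\mathcal N(0,S)$, then*
$$\lim_{n\to\infty}\beta_n\log P\{\hat{\mathcal G}_n\notin\mathrm{AEC}(\mathcal G^*)\}=-\kappa_* .$$
*For $\beta_n=1/\log n$, the error probability is thus $n^{-\kappa_*+o(1)}$ when a rival exists, and it is always $o(n^{-\kappa_0})$.*

*(iii) If the observations are i.i.d. with $\mathbb E[XX^\top]=S$ and finite fourth moments, the error probability tends to zero. If also $\beta_n\log\log n\to0$, then almost surely $\hat{\mathcal G}_n\in\mathrm{AEC}(\mathcal G^*)$ for all large $n$.*

*No larger constant can replace $\kappa_0$, even for two graphs on four vertices with proper, compactly supported admissible priors.*

Theorem 4 of Zhou et al. (2026) is the first assertion of (iii), specialized to Gaussian data, compact analytic priors and $\beta_n=1/\log n$.

The floor $\kappa_0$ is not inherited from the free energy $-\log\int e^{-nL_n}d\Pi_{\mathcal G}$, which the WBIC was designed to approximate.

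**Proposition 7** (Comparison with the free energy). *In the setting of Thm. 6(ii), suppose that a rival exists. Then a minimizer of the free energy lies outside $\mathrm{AEC}(\mathcal G^*)$ with probability $n^{-\gamma_*+o(1)}$.*

**Example 2** (Example 1, continued). By (1), the rival lies on one side of $Y$, so $\nu_{\mathcal G}^\perp$ is carried by a half-line. At the standard temperature, the WBIC and the free energy therefore err with probabilities
$$n^{-\kappa(a/4)+o(1)}\qquad\text{and}\qquad n^{-a/4+o(1)} .$$
As $a\downarrow0$, the first exponent tends to $\kappa_0$ and the second to $0$. This comparison is made at a fixed target. It does not contradict the optimality of the Bayes rule for the error averaged over graphs and parameters. ■

## 3 THE SHARP RLCT GAP

The vanishing gap of Example 1 needs an unbounded prior density. Without such a density, the graph structure limits how small the gap can be.

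We say that $\mathcal G^*$ is *defined by minors* if its covariance model consists of all positive-definite matrices on which some family of minors vanishes. This holds for DAGs and for maximal ancestral graphs (Richardson and Spirtes, 2002).

**Theorem 8** (RLCT gap). *Suppose that each prior density is locally bounded on its parameter space. For $\Pi_{\mathcal G^*}$-almost every $\theta^*$, every rival satisfies*
$$\lambda_{\mathcal G}-\lambda_{\mathcal G^*}\ \ge\ \frac{\dim V_{\mathcal G}-\dim V_{\mathcal G^*}}{2(p-1)}.\tag{5}$$
*If $\mathcal G^*$ is defined by minors, then also $\lambda_{\mathcal G}-\lambda_{\mathcal G^*}\ge1/4$. The first bound is attained for every $p\ge2$, and the second for $p=4$.*

This replaces the strict inequality in Lemma 3 of Zhou et al. (2026) by an explicit one. In their setting it gives $\kappa_*\ge\kappa(1/(2p-2))$. Table 1 lists the cases in which our results determine the worst exponent exactly.

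**Table 1:** Infimum of the error exponent over each class, with $\beta_n=1/\log n$.

| Priors | Generating graph | WBIC | Free energy |
|---|---|---|---|
| Admissible | Any ADMG | $\kappa_0\approx0.128$ | $0$ |
| Locally bounded, or compact analytic | Defined by minors | $\kappa(1/4)\approx0.236$ | $1/4$ |

## 4 CONCLUSION

At almost every Gaussian target, the standard WBIC misses the generating AEC with probability $o(n^{-1/8})$. The exact exponent is determined by the tangent measures of the rivals, and the best universal lower bound on it is $\kappa_0$.

These rates concern the exact WBIC and are pointwise: the sample size at which they apply depends on the target and the priors. For locally bounded priors and arbitrary generating ADMGs, the best constant independent of $p$ lies in $[\kappa_0,\kappa(1/4)]$. We have not determined it, and we know no example in that class with a gap below $1/4$.

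---

# Supplementary Materials

## A RELATED WORK

**Consistency of scores.** The closest result is Theorem 4 of Zhou et al. (2026). We keep their target, the AEC, and their use of irreducibility to discard nongeneric parameters. Ng et al. (2024) identify latent-variable structures up to algebraic equivalence under generalized faithfulness. Khorasani et al. (2026) prove consistency in probability of a penalized likelihood for cyclic models with confounders. Nguyen and Hirose (2026) prove strong consistency of the BIC in factor analysis; like us, they work in covariance space and assume fourth moments. Nguyen et al. (2025) find the almost sure limit of $\mathrm{WBIC}_n/n$, which is shared by all models that fit.

**Error rates.** The use of moderate deviations for Bayesian tests goes back to Rubin and Sethuraman (1965). Chambaz and Rousseau (2008) give polynomial bounds on overestimation by Bayesian order estimators, and Prop. 7 belongs to that tradition. A recent preprint (arXiv:2612.43516) obtains BIC error exponents for hidden Markov models from chi-square tails.

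**Geometric tools.** Prop. 2 follows the resolution method of Watanabe (2009), extended here to parameters at infinity. Its conditioning step appears in Bhattacharya et al. (2020). The identity in (4) is a form of the partial integration used by Watanabe (2013). Tangent measures are due to Preiss (1987), and Lemma 4 adapts the principle that uniqueness of tangent measures forces translation invariance (Mattila, 2005). Glazer et al. (2022) control image measures through the Jacobian ideal, an idea we use in Thm. 8. Lin et al. (2014) study RLCTs of partial correlations in DAGs.

**Positioning.** To our knowledge, the exact WBIC error exponent, its optimal floor $\kappa_0$ and the sharp bound (5) have not appeared before.

## B THE EXTREMAL GRAPHS

This appendix proves the optimality claims of Thms. 6 and 8. It uses the other assertions of those theorems, which Appendix C proves independently.

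**Proposition 9.** *In Example 1, for almost every $\theta^*\in B$, the graph $\mathcal G$ is a rival with $\gamma_{\mathcal G}=a/4$ and $\kappa_{\mathcal G}=\kappa(a/4)$.*

*Proof.* We first describe the smaller model. Given $\Sigma\succ0$, set $\Lambda_{j2}=\sigma_{2j}/\sigma_{22}$ for $j=3,4$, with all other entries zero. Then $\Omega=(I-\Lambda)\Sigma(I-\Lambda)^\top$ has $\omega_{23}=\omega_{24}=0$ and $\omega_{34}=\psi(\Sigma)/\sigma_{22}$. Hence $\phi_{\mathcal G^*}$ is a diffeomorphism onto $\{\Sigma\succ0:\psi=0\}$, and $d=9$.

In $\mathcal G$, write $V_i$ for the variables and $\epsilon_i$ for their errors, so that $V_2=t\epsilon_1+\epsilon_2$. The value of $\psi$ is the determinant of the cross-covariance of $(V_2,V_3)$ and $(V_2,V_4)$. Row and column operations replace $V_3,V_4$ by $\epsilon_3,\epsilon_4$. These errors are uncorrelated, so
$$\psi=-\operatorname{Cov}(V_2,\epsilon_4)\operatorname{Cov}(\epsilon_3,V_2)=-t^2\omega_{13}\omega_{14},$$
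which is (1).

Let $\theta^*$ be interior to $B$. By (1), the only preimage of $S$ in the compact set $[-1,1]\times B$ is $(0,\theta^*)$. Let $u$ be the projection of $\phi_{\mathcal G}-S$ on $T$. Then $(t,u)$ are local coordinates at this preimage. Since $d\psi\ne0$ at $S$,
$$|\phi_{\mathcal G}-S|\asymp|u|+|\psi\circ\phi_{\mathcal G}|\asymp|u|+t^2 .$$
Thus $v_{\mathcal G}(\delta)\asymp\delta^9\int_0^{\sqrt\delta}t^{a-1}dt\asymp\delta^{9+a/2}$, and $\gamma_{\mathcal G}=a/4$.

Finally, $\mu_{\mathcal G}$ is carried by $\{\psi\le0\}$ and $\dim T^\perp=1$. So $\nu^\perp_{\mathcal G}$ is carried by a half-line, and Lem. 5 gives $\kappa_{\mathcal G}=\kappa(a/4)$. □

Letting $a\downarrow0$ proves that $\kappa_0$ is optimal. Taking $a=1$ attains the bound $1/4$ in Thm. 8 and the second row of Table 1.

**Proposition 10.** *For every $p\ge2$, some pair of graphs attains equality in (5).*

*Proof.* Let $\mathcal G^*$ have all bidirected edges among $2,\dots,p$ and no other edges. Then $Y=\{\sigma_{1j}=0\text{ for }j\ge2\}$ has codimension $p-1$. Form $\mathcal G$ by adding $1\to2$ with coefficient $t$, and $2\to j$ with coefficient $c_j$ for each $j\ge3$. Use Gaussian priors restricted to the parameter spaces.

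In $\mathcal G$,
$$\sigma_{11}=\omega_{11},\qquad\sigma_{12}=t\sigma_{11},\qquad\sigma_{1j}=c_jt\sigma_{11}.$$
The block $\Sigma'$ of $\Sigma$ on $2,\dots,p$ is an invertible affine function of the same block of $\Omega$. Hence $(t,c,\sigma_{11},\Sigma')$ are coordinates on $\Theta_{\mathcal G}$, and $V_{\mathcal G}$ is the whole space of symmetric matrices. The right side of (5) is therefore $1/2$.

For $S\in Y$, let $c$ range over a fixed box, let $t=O(\delta)$, and keep $(\sigma_{11},\Sigma')$ within $O(\delta)$ of its value at $S$. This shows that $v_{\mathcal G}(\delta)\gtrsim\delta^{d+1}$. So $\gamma_{\mathcal G}\le1/2$, and equality holds in (5). □

## C PROOFS

We omit the graph subscript when one graph is under discussion. We write $W^\circ=\{\theta\in\operatorname{int}W:\prod_jP_j(\theta)\ne0\}$, an open set that carries $\Pi$.

### C.1 Published results used

**Resolution of singularities** (Hironaka, 1964; Bierstone and Milman, 1997). Fix finitely many nonzero polynomials on $\mathbb R^k$. There are finitely many analytic charts $\pi:(0,1)^k\to\mathbb R^k$, with continuous weights $\chi:[0,1]^k\to[0,1]$ that are positive on $[0,1)^k$, such that
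$$\int f\,d\theta=\sum_\pi\int f(\pi(u))\,\chi(u)\,|\det D\pi(u)|\,du\qquad\text{for all Borel }f\ge0 .$$
In each chart, $\det D\pi$ and each of the polynomials is a monomial in $u$, possibly with negative exponents, times a continuous nowhere-zero function on $[0,1]^k$.

To obtain this form, regard the polynomials as rational functions on the sphere $\mathbb R^k\cup\{\infty\}$ and resolve their numerators and denominators. Cover the compact resolving manifold by finitely many open coordinate cubes whose closures lie in monomial charts. Take a partition of unity that is positive exactly on those cubes, and split each cube into orthants.

**Semialgebraic growth** (Bochnak et al., 1998). A positive semialgebraic function of one variable is asymptotic to a constant times a rational power, both at $0^+$ and at $\infty$.

**Densities** (Mattila, 1995, Theorem 6.9). Let $\mu$ be a Radon measure and $E$ a Borel set with $\mu(E)=0$. Then $\mu(B(x,\delta))=o(\delta^d)$ for $\mathcal H^d$-almost every $x\in E$, where $\mathcal H^d$ is Hausdorff measure.

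**Moderate deviations** (Dembo and Zeitouni, 1998, Theorem 3.7.1). Let $\xi_i$ be i.i.d. centered vectors with identity covariance and a moment generating function that is finite near $0$. Suppose that $\beta_n\to0$ and $n\beta_n\to\infty$, and put $Z_n=\sqrt{\beta_n/n}\sum_{i\le n}\xi_i$. For every Borel set $E$, the limit points of $\beta_n\log P(Z_n\in E)$ lie between $-\inf_{\operatorname{int}E}|z|^2/2$ and $-\inf_{\overline E}|z|^2/2$.

### C.2 Proof of Prop. 2

We reduce the prior to monomial form and then treat the two cases. Fix $\rho\in(0,1)$ such that the ball $|\Sigma-S|\le\rho$ consists of positive-definite matrices.

*Monomial form.* Resolve the $P_j$, the polynomials defining $W$, the nonzero entries of $\phi-S$, the coordinates $\theta_i$, and the polynomials $|\phi-S|^2$ and $1+\|\theta\|^2$. Each chart maps into $W$ or into its complement, and we keep those of the first kind. In such a chart,
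$$1+\|\theta\|^2\asymp u^{-g},\qquad\phi-S=u^\ell A(u),\qquad\chi\,d\Pi=B(u)\prod_iu_i^{h_i-1}du,$$
with multi-indices $g\ge0$, $\ell$ and $h$.

The matrix $A$ is continuous and nowhere zero on $[0,1]^k$. Indeed, $|A|\asymp1$, and a bounded monomial has nonnegative exponents. The function $B$ is $\chi\,be^{-U}$ times a positive continuous function on $[0,1]^k$. By (A1) and semialgebraic growth, $U$ grows at least like a positive power of $\|\theta\|$ on $\{|\phi-S|\le\rho\}$. On that set, therefore,
$$B(u)\le C_Nu^{Ng}\qquad\text{for every }N.\tag{6}$$

Call an index $i$ *finite* if $g_i=0$. In that case $\ell_i\ge0$, and $\pi$ extends continuously to points where only finite coordinates vanish. Call $i$ *active* if it is finite and $\ell_i>0$.

A chart in which no $\ell_j$ is positive stays away from $S$, and we discard it. In the other charts, $h_i>0$ for every finite $i$. To see this, choose $j$ with $\ell_j>0$. Let $u_i$ range over a short interval $(0,\varepsilon]$ and the other coordinates over a compact box in the open cube, with $u_j$ so small that $|\phi-S|\le\rho$. On this region $B$ is bounded below, so $v(\rho)<\infty$ forces $h_i>0$.

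*Case (a): some chart has an active index.* Let $\alpha>0$ be the least ratio $h_i/\ell_i$ over the active indices of all charts. Let $m$ be the largest number of active indices that attain $\alpha$ in a single chart.

In a given chart, write $u=(u',w)$, where $u'$ collects the $m'$ active coordinates that attain $\alpha$. Every finite index in $w$ has $h_i-\alpha\ell_i>0$. For a continuous compactly supported $f$, consider
$$J(\delta)=\int f\big(u^\ell A(u)/\delta\big)\,B(u)\,u^{h-1}du .$$
If $m'=0$, use $|f(u^\ell A/\delta)|\le C(\delta/u^\ell)^{\alpha+\varepsilon}$ and (6). For small $\varepsilon>0$ this gives $J(\delta)=O(\delta^{\alpha+\varepsilon})$.

If $m'\ge1$, substitute $s_i=u_i^{\ell_i}$ for the coordinates of $u'$, and let $s=\prod_is_i$. These coordinates carry a constant multiple of the measure $\prod_is_i^{\alpha-1}ds_i$. Under this measure, $s$ has density
$$s^{\alpha-1}|\log s|^{m'-1}/(m'-1)!\,.$$
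Given $s$, the vector $(-\log s_i)_i$ is uniform on the simplex with sum $|\log s|$. Hence $u'\to0$ in conditional probability as $s\to0$.

Setting $t=sw^\ell/\delta$, we obtain, for a constant $c>0$,
$$\frac{J(\delta)}{\delta^\alpha|\log\delta|^{m'-1}}\longrightarrow c\int w^{h-1-\alpha\ell}B(0,w)\int_0^\infty f\big(tA(0,w)\big)\,t^{\alpha-1}dt\,dw .\tag{7}$$
Here $B$ is continuous and positive at $(0,w)$, because $\phi(\pi(0,w))=S$ places $\pi(0,w)$ in $\Theta$. Dominated convergence applies because $t$ is bounded on the support of the integrand, and (6) bounds the integrand by
$$Ct^{\alpha-1}w^{h-1-\alpha\ell+Ng}\Big(1+|\log t|+\sum_i|\log w_i|\Big)^{m'-1}.$$
This bound is integrable for large $N$.

Now sum over the charts. The rescaled measure, divided by $\delta^\alpha|\log\delta|^{m-1}$, converges vaguely to a nonzero Radon measure that is homogeneous of degree $\alpha$. Such a measure gives no mass to the unit sphere, so the asymptotics of $v$ follow with $\lambda=\alpha/2$.

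To find $Q$, take a chart with $m'=m$. Restrict $w$ to a compact box in the open cube and $u'$ to $[0,\varepsilon]^m$. For small $\varepsilon$ the image is a compact subset of $\Theta$, and the restricted limit in (7) is still a nonzero homogeneous measure.

*Case (b): no index is active.* Now $\ell_i=0$ for every finite $i$. The estimate used for $m'=0$ therefore works with any exponent, and $v(\delta)=O(\delta^N)$ for every $N$. The ratio bound is trivial if $v$ vanishes near $0$, so assume that it does not.

Define the finite semialgebraic function
$$U_*(\delta)=\inf\{U(\theta):\theta\in W^\circ,\ |\phi(\theta)-S|<\delta\}.$$
The open set $\{\theta\in W^\circ:|\phi-S|<\delta,\ U<U_*(\delta)+1\}$ is nonempty. Let $r(\delta)$ be the supremum of the $r\le1$ for which this set contains a ball of radius $r$ on which $r\le|P_j|\le1/r$ for all $j$. The function $r(\delta)$ is positive and semialgebraic, so it is bounded below by a power of $\delta$. Hence, for some $C$ and all small $\delta$,
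$$v(\delta)\ge\delta^Ce^{-U_*(\delta)}.$$
Since $v$ decays faster than every power, $U_*(\delta)\to\infty$. Thus $U_*(\delta)\sim c\,\delta^{-q}$ for some $c,q>0$.

For any $\varepsilon\in(0,1)$, the bound (6) also holds with $\varepsilon U$ in place of $U$. So $e^{(1-\varepsilon)U}$ is $\Pi$-integrable over the preimage of a small ball around $S$, and
$$v(\delta)\le C_\varepsilon e^{-(1-\varepsilon)U_*(3\delta/2)} .$$
Choose $\varepsilon$ with $(1-\varepsilon)(3/2)^{-q}>2^{-q}$. The last two displays then give $v(\delta)/v(2\delta)\to0$. □

### C.3 Proof of Prop. 3

Put $\delta=(n\beta_n)^{-1/2}$, write $\Sigma=S+\delta x$, and let $H=\delta^{-2}K(S+\delta z\|\Sigma)$. By definition,
$$\beta_n(\mathrm{WBIC}_n-C_n)=\frac{\int He^{-H}d\mu}{\int e^{-H}d\mu}.$$
Fix $R$, let $|z|\le R$, and take $\delta$ small. We use three estimates.

1. By Taylor expansion, $H\to\frac12|x-z|^2$ uniformly for bounded $x$.
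2. If $|\delta x|\le\rho$, then $H\ge c|x-z|^2$. This follows from compactness, since $K$ vanishes only on the diagonal and is nondegenerate transversally to it.
3. If $|\delta x|>\rho$, then $H\ge c\,\delta^{-2}(1+\log(1+\|\Sigma\|))$. Indeed, $K=\frac12\sum_i(s_i-1-\log s_i)$, where the $s_i$ are the eigenvalues of $\Sigma^{-1}(S+\delta z)$. They cannot all be near $1$, and the smallest is $O(1/\|\Sigma\|)$.

By the third estimate and (A2), the region $|\delta x|>\rho$ contributes $O(e^{-c'/\delta^2})$ to both integrals.

In case (a), this contribution is $o(v(\delta))$. Also $v(t\delta)/v(\delta)\le Ct^{2\lambda}$ for $1\le t\le\rho/\delta$. After division by $v(\delta)$, the second estimate therefore makes the region $|x|>t$ uniformly negligible as $t\to\infty$. On bounded regions, the first estimate and vague convergence give the stated limit along every convergent sequence of values of $z$. This proves uniform convergence. It also shows that
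$$\int e^{-H}d\mu\asymp v(\delta).\tag{8}$$

In case (b), fix $t>R$. The tempered posterior mass of $\{|x|\le t\}$ is either zero or at most $C_tv(t\delta)/v(2t\delta)$, which tends to zero. Outside this set, $H\ge c\min\{(t-R)^2,\delta^{-2}\}$. Since $t$ is arbitrary, the posterior mean of $H$ tends to infinity uniformly in $z$. Splitting the integral at $|\Sigma-S|=\sqrt\delta$ also gives
$$\int e^{-H}d\mu=O(\delta^N)\qquad\text{for every }N.\tag{9}$$
□

### C.4 Proof of Lem. 4

We first remove null sets, then prove invariance along $T$, and finally compare the RLCTs.

*Null sets.* The nonsingular locus $Y^\circ$ is a $d$-dimensional manifold that is open in $Y$. Outside a Lebesgue null set, $\phi_{\mathcal G^*}$ is a submersion into $Y^\circ$. We may therefore discard any $\mathcal H^d$-null set of targets $S$.

If $Y\not\subseteq V_{\mathcal G}$, irreducibility gives $\dim(Y\cap V_{\mathcal G})<d$, and we discard this intersection. For the remaining targets, $\lambda_{\mathcal G}<\infty$ implies $S\in V_{\mathcal G}$ and hence $Y\subseteq V_{\mathcal G}$. For $\theta^*\in W^\circ$ we have $v_{\mathcal G^*}(\delta)\gtrsim\delta^k$, so $\lambda_{\mathcal G^*}<\infty$.

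*Invariance.* Fix $\mathcal G$. For $S\in Y^\circ\cap\operatorname{supp}\mu$, let $\mu_j^S$ be the image of $\mu$ under $\Sigma\mapsto2^j(\Sigma-S)$, normalized so that $\int(1-\|x\|)_+d\mu_j^S=1$. It depends continuously on $S$ in the vague topology, which is Polish.

The set $E$ of points $S$ at which $\mu_j^S$ has a limit $\nu^S$ is Borel. By Prop. 2, it contains every target with $\lambda_{\mathcal G}<\infty$, and there $\nu^S$ is a multiple of $\nu_{\mathcal G}$. By Egorov's theorem, $E$ is, up to an $\mathcal H^d$-null set, a countable union of compact sets $F$ on which the convergence is uniform. On each $F$, the map $S\mapsto\nu^S$ is continuous. Almost every point of $F$ is a density point of $F$ in $Y^\circ$.

Let $S$ be such a point, with $\lambda_{\mathcal G}<\infty$, and let $t\in T$. By density, there are $S^{(j)}\in F$ with
$$t_j:=2^j(S^{(j)}-S)\to t .$$
Uniform convergence and continuity give $\mu_j^{S^{(j)}}\to\nu^S$. On the other hand, $\mu_j^{S^{(j)}}$ is a positive multiple of $\mu_j^S(\cdot+t_j)$, which converges to $\nu^S(\cdot+t)$. Both limits are nonzero, so
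$$\nu^S(\cdot+t)=c(t)\,\nu^S\qquad\text{with }0<c(t)<\infty .$$
Translating twice gives $c(2t)=c(t)^2$, while homogeneity gives $c(2t)=c(t)$. Hence $c(t)=1$. It follows that $\nu_{\mathcal G}=\mathrm{Leb}_T\otimes\nu_{\mathcal G}^\perp$, where $\nu^\perp_{\mathcal G}$ is homogeneous of degree $2\lambda_{\mathcal G}-d$.

*The RLCTs.* If $V_{\mathcal G}=Y$, then $\mu$ is carried by $Y$, so $\nu_{\mathcal G}$ is carried by $T$. Thus $\nu_{\mathcal G}^\perp$ is a point mass at $0$ and $2\lambda_{\mathcal G}=d$.

If $V_{\mathcal G}\supsetneq Y$, then $\phi_{\mathcal G}^{-1}(Y)$ is a proper algebraic set, so $\mu(Y)=0$. The density theorem gives $v(\delta)=o(\delta^d)$ at almost every $S\in Y$. Since $m\ge1$ in Prop. 2(a), this forces $2\lambda_{\mathcal G}>d$. □

### C.5 Proofs of Lem. 5, Thm. 6 and Prop. 7

*Proof of Lem. 5.* We begin with the function $\kappa$. Write $a=2\gamma$ and
$$f_a(s)=sI_{a+1}(s)/I_a(s).$$
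The ratio $I_{a+1}/I_a$ is the mean of a positive variable under an exponential tilt, so it increases with $s$. Thus $f_a\le0$ on $(-\infty,0]$, and $f_a$ increases strictly from $0$ to $\infty$ on $[0,\infty)$. In particular, $z(\gamma)$ is well defined.

Integration by parts gives $aI_a=I_{a+2}-sI_{a+1}$. For $s>0$, the difference $z(\gamma)-s$ therefore has the same sign as $R_a(s)-2s$, where
$$R_a(s)=I_{a+2}(s)/I_{a+1}(s).$$
Since $I_a(s)$ is strictly log-convex in $a$, the ratio $R_a(s)$ is continuous and strictly increasing in $a\ge0$. At $a=0$, the identities $I_1=\Phi/\Phi'$ and $I_2=sI_1+1$ give
$$R_0(s)-2s=\Phi'(s)/\Phi(s)-s,$$
which has the sign of $z_0-s$. Hence $z(\gamma)$ is strictly increasing and exceeds $z_0$. For each $s>z_0$, continuity gives $R_a(s)<2s$ for small $a$. So $z(\gamma)\downarrow z_0$.

Now fix a rival with gap $\gamma$. Homogeneity gives
$$\int e^{-t^2|x|^2/2+t\langle x,y\rangle}d\nu^\perp=t^{-2\gamma}\int e^{-|x|^2/2+\langle x,y\rangle}d\nu^\perp .$$
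Differentiating at $t=1$ yields $\mathbb E_y|x|^2-\mathbb E_y\langle x,y\rangle=2\gamma$. Substituting this into (2) proves the identity in (4).

In polar coordinates $x=r\xi$, homogeneity also gives $\nu^\perp=r^{2\gamma-1}dr\otimes\sigma(d\xi)$ for a finite measure $\sigma$ on the unit sphere. Conditioning on $\xi$,
$$\mathbb E_y\langle x,y\rangle=\mathbb E_y\,f_{2\gamma}(\langle\xi,y\rangle)\le f_{2\gamma}(|y|).$$
So $\Delta_{\mathcal G}(y)>0$ whenever $|y|<z(\gamma)$, which proves $\kappa_{\mathcal G}\ge\kappa(\gamma)$. If $\sigma$ is a point mass at $\xi$, then $\Delta_{\mathcal G}(z(\gamma)\xi)=0$, and equality holds.

Finally, $g(t)=\mathbb E_{ty}\langle x,y\rangle$ is the derivative of the convex function
$$t\mapsto\log\int e^{-|x|^2/2+t\langle x,y\rangle}d\nu^\perp,$$
and $\Delta_{\mathcal G}(ty)=\gamma-tg(t)/2$. If $y\in\operatorname{supp}\sigma$, this convex function tends to infinity. Then $tg(t)\to\infty$, and so $\kappa_{\mathcal G}<\infty$. If $\Delta_{\mathcal G}(y)\le0$, then $g(t)\ge g(1)\ge2\gamma$ for $t>1$, so $\Delta_{\mathcal G}(ty)<0$. Letting $t\downarrow1$ proves the last claim. □

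*Proof of Thm. 6.* Fix $\theta^*$ as in Lem. 4. The inequalities $\kappa_*\ge\kappa(\gamma_*)>\kappa_0$ follow from Lem. 5. Put $Z_n=\sqrt{n\beta_n}(S_n-S)$.

(i) On the ball $|z|^2/2\le c$, each rival has $\Psi_{\mathcal G}(z)-\Psi_{\mathcal G^*}(z)=\Delta_{\mathcal G}(y)>0$. By continuity, this difference has a positive minimum. Every other graph outside the AEC has $\lambda_{\mathcal G}=\infty$. By Prop. 3 and the finiteness of $\mathbb G$, for large $n$ the graph $\mathcal G^*$ scores strictly below every graph outside its AEC, throughout the ball.

(ii) For $X\sim\mathcal N(0,S)$ and symmetric $x$,
$$\operatorname{Var}\langle XX^\top,x\rangle=\tfrac12\operatorname{tr}\big((S^{-1}x)^2\big)=|x|^2 .$$
So $XX^\top-S$ has identity covariance in the Fisher inner product, and its moment generating function is finite near $0$. The moderate deviation theorem applies to $Z_n$. By (i), the upper limit of $\beta_n\log P(\text{error})$ is at most $-c$ for every $c<\kappa_*$. This settles the case without rivals.

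Otherwise, fix $\varepsilon>0$. By Lem. 5, there are a rival $\mathcal G$ and a point $y\in T^\perp$ with $\Delta_{\mathcal G}(y)<0$ and $|y|^2/2<\kappa_*+\varepsilon$. Each member of the AEC has limit $\Psi_{\mathcal G^*}$ or $+\infty$. For large $n$, the rival therefore beats every member of the AEC whenever $Z_n$ lies in a small fixed ball around $y$. The lower limit of $\beta_n\log P(\text{error})$ is thus at least $-\kappa_*-\varepsilon$.

(iii) Finite fourth moments give $\mathbb E|Z_n|^2=O(\beta_n)$, so $Z_n\to0$ in probability. The law of the iterated logarithm gives $|Z_n|^2=O(\beta_n\log\log n)$ almost surely. Both claims now follow from (i).

The optimality of $\kappa_0$ follows from Prop. 9. □

*Proof of Prop. 7.* Use the notation of Appendix C.3 with $\beta_n=1/\log n$. Minimizing the free energy is the same as maximizing $M_{\mathcal G}=\int n^{-H}d\mu_{\mathcal G}$. Three bounds hold uniformly for bounded $z$.

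First, $n^{-H}\le e^{-H}$ for $n\ge3$. By (8) and (9),
$$M_{\mathcal G}\le n^{-\lambda_{\mathcal G}+o(1)},$$
with decay faster than every power if $\lambda_{\mathcal G}=\infty$.

Second, on $Y$ we have $H\ge|y|^2/2-o(1)$. This follows from the three estimates of Appendix C.3, because the rescaled variety converges locally to $T$. Writing $n^{-H}=e^{-H}e^{-(\log n-1)H}$, we get, for every member of the AEC,
$$M_{\mathcal G}\le n^{-d/2-|y|^2/2+o(1)}.$$

Third, suppose that $\lambda_{\mathcal G}<\infty$. Restrict the integral to an arbitrarily small fixed ball, in the variable $x$, around a point of $\operatorname{supp}\nu_{\mathcal G}$. Such a ball has $\mu_{\mathcal G}$-mass of order $v_{\mathcal G}(\delta)$, and finitely many balls suffice for bounded $z$. Hence
$$M_{\mathcal G}\ge n^{-\lambda_{\mathcal G}-\operatorname{dist}(z,\operatorname{supp}\nu_{\mathcal G})^2/2-o(1)}.$$
For $\mathcal G^*$, this distance is $|y|$.

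Fix $c<\gamma_*$. The first and third bounds exclude errors on $|z|^2/2\le c$ for large $n$.

Conversely, take a rival with gap $\gamma_*$. The support of $\nu^\perp_{\mathcal G}$ is a nonzero cone, so it contains points $y$ with $|y|^2/2>\gamma_*$ and $|y|^2/2$ arbitrarily close to $\gamma_*$. By the second and third bounds, the rival beats the whole AEC on a neighborhood of any such point. The moderate deviation theorem now gives the exponent $\gamma_*$. □

### C.6 Proof of Thm. 8

We reduce the gap to the volume of a tube around $Y$. We then bound that volume using the degree of the Jacobian in each parameter.

**Lemma 11.** *Let $f$ be a nonzero polynomial of degree at most $s$ in each variable. Then $|f|^{-a}$ is locally integrable whenever $a>0$ and $as<1$.*

*Proof.* In one variable, factor $f$ over $\mathbb C$ and apply Hölder's inequality to the factors. This gives $\int_{-R}^R|f|^{-a}\le C|c|^{-a}$, where $c$ is the leading coefficient and $C$ depends only on $R$, $a$ and $s$. In several variables, the leading coefficient in the last variable is a polynomial of the same kind in fewer variables. The claim follows by induction. □

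**Lemma 12.** *Let $r=\dim V_{\mathcal G}$, and let $\mathcal J$ be the sum of the absolute values of the $r\times r$ minors of $D\phi_{\mathcal G}$. Then $\mathcal J^{-a}$ is locally integrable on $\Theta_{\mathcal G}$ whenever $a>0$ and $a(p-2)<1$.*

*Proof.* Put $\Gamma=(I-\Lambda)^{-1}$ and $M=\Gamma\Omega$. Differentiation gives
$$D\phi(\dot\Lambda,\dot\Omega)=\Gamma\big[\dot\Lambda M+(\dot\Lambda M)^\top+\dot\Omega\big]\Gamma^\top .$$
Let $L$ be the linear space in which $\Omega$ varies, and consider the linear map
$$\mathcal R(\theta):\dot\Lambda\longmapsto\dot\Lambda M+(\dot\Lambda M)^\top\pmod L .$$
Its generic rank is $r-\dim L$. Let $f$ be a minor of that size that is not identically zero, with $f=1$ if the size is zero. Up to sign, $f$ is an $r\times r$ minor of the bracketed map. Conjugation by $\Gamma$ is invertible, so the Cauchy–Binet formula gives $|f|\le C\mathcal J$ on compact sets.

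As coordinates, use the free entries of $\Lambda$ and the coefficients in the expansion
$$\Omega=\sum_is_i\,e_ie_i^\top+\sum_{i\leftrightarrow j}s_{ij}\,(e_i+e_j)(e_i+e_j)^\top .$$
For the coefficient $s$ of an edge $i\to j$, acyclicity gives
$$\Gamma=(I+s\,\Gamma_0e_je_i^\top)\,\Gamma_0,\qquad\Gamma_0=\Gamma|_{s=0}.\tag{10}$$
Thus $M$ is affine in each single coordinate, with a slope $qc^\top$ of rank at most one. The corresponding slope of $\mathcal R$ is
$$\dot\Lambda\longmapsto(\dot\Lambda q)c^\top+c(\dot\Lambda q)^\top\pmod L .$$
The degree of $f$ in that coordinate is at most the rank of this map. There are three cases.

1. *The coefficient of $i\to j$.* Here $q=\Gamma_0e_j$, so $\dot\Lambda q$ is supported on the proper descendants of $j$. These exclude $i$ and $j$, and the rank is at most $p-2$.
2. *The coefficient $s_{ij}$, or $s_i$ when $i$ has a bidirected neighbor $j$.* Here $c\in\operatorname{span}(e_i,e_j)$. The image lies in $L$ whenever $\dot\Lambda q\in\operatorname{span}(e_i,e_j)$, so the rank is at most $p-2$.
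3. *The coefficient $s_i=\omega_{ii}$ when $i$ has no bidirected neighbor.* Here $q=\Gamma e_i$, so the rank is at most the number of proper descendants of $i$. This is at most $p-2$ unless $i$ is an ancestor of every other vertex.

At most one vertex $i$ is exceptional in the third case. If there is one, write $\Omega=\omega_{ii}\Omega'$. This is a smooth change of variables on $\Theta$, where $\omega_{ii}>0$. Since $f$ is homogeneous in $\Omega$, it equals a power of $\omega_{ii}$ times the nonzero polynomial $f(\Lambda,\Omega')$. That polynomial has degree at most $p-2$ in each remaining coordinate. In either situation, Lem. 11 applies with $s=p-2$. □

*Proof of Thm. 8.* Fix $\mathcal G$ with $V_{\mathcal G}\supsetneq Y$, and let $r=\dim V_{\mathcal G}$. For compact sets $Q\subset\Theta_{\mathcal G}$ and $F\subset Y^\circ$, put
$$A_\delta=\{\theta\in Q:\operatorname{dist}(\phi(\theta),F)\le\delta\},$$
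using the Frobenius norm.

*Reduction to a tube bound.* Suppose that $\operatorname{vol}(A_\delta)=O(\delta^\tau)$ for all $Q$ and $F$. A ball of radius $\delta$ meets $F$ in $\mathcal H^d$-measure $O(\delta^d)$. Since the prior density is bounded on $Q$, Fubini's theorem gives
$$\int_F\Pi\{\theta\in Q:\|\phi(\theta)-S\|\le\delta\}\,d\mathcal H^d(S)=O(\delta^{d+\tau}).$$
By Fatou's lemma, for almost every $S\in F$ the integrand is $O(\delta^{d+\tau})$ along some sequence $\delta\downarrow0$. Exhaust $\Theta_{\mathcal G}$ and $Y^\circ$ by countably many compact sets. The last assertion of Prop. 2(a) then gives
$$2\gamma_{\mathcal G}\ge\tau\tag{11}$$
at almost every target where $\mathcal G$ is a rival.

*The general bound.* Consider one minor $\det(\partial\phi_I/\partial\theta_J)$ with $|I|=|J|=r$, and fix the coordinates outside $J$. By Bézout's theorem, each value of the map $\theta_J\mapsto\phi_I$ has at most $(\deg\phi)^r$ preimages at which this minor is nonzero.

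The set $F$ is covered by $O(\delta^{-d})$ balls of radius $\delta$. So the image of $A_\delta$ under $\phi_I$ has $r$-dimensional volume $O(\delta^{r-d})$. Apply the area formula, integrate over the remaining coordinates, and sum over the minors. This gives
$$\int_{A_\delta}\mathcal J\,d\theta=O(\delta^{r-d}).$$
For $a>0$ with $a(p-2)<1$, Hölder's inequality and Lem. 12 now give
$$\operatorname{vol}(A_\delta)\le\Big(\int_{A_\delta}\mathcal J\Big)^{\frac a{1+a}}\Big(\int_Q\mathcal J^{-a}\Big)^{\frac1{1+a}}=O\big(\delta^{(r-d)a/(1+a)}\big).$$
The supremum of $a/(1+a)$ over these $a$ is $1/(p-1)$, also when $p=2$. Applying (11) along a sequence approaching this supremum proves (5).

*Graphs defined by minors.* Some defining minor $\psi$ has $\psi\circ\phi_{\mathcal G}\not\equiv0$, since otherwise $V_{\mathcal G}\subseteq Y$. In the coordinates of Lem. 12, each coefficient of $\Omega$ changes $\Sigma$ by a rank-one term, so it has degree at most one in $\psi\circ\phi_{\mathcal G}$. By (10) and the Cauchy–Binet formula, each coefficient of $\Lambda$ has degree at most two.

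Since $\psi$ vanishes on $Y$, we have $|\psi\circ\phi_{\mathcal G}|\le C\delta$ on $A_\delta$. Lem. 11 and Markov's inequality give $\operatorname{vol}(A_\delta)=O(\delta^\tau)$ for every $\tau<1/2$. By (11), $\gamma_{\mathcal G}\ge1/4$.

Props. 9 and 10 show that both bounds are attained. □
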